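# On the Price of Anarchy in Non-Reducible Multi-Player Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article deals with elliptic tracking games in which every player has an individual observation domain. We determine how much more the players may pay at a Nash equilibrium than under cooperation when the regularization parameter $\alpha$ is small. Without control constraints, the worst ratio is governed by the distance to the second nearest observation domain. For partitions it is asymptotic to an explicit multiple of $\alpha^{-3/4}$. A common bound $|u^\nu|\le b$ changes the answer. For two players who together observe a connected open set, the ratio then has order $\alpha^{-1}$ if the game is reducible and order $\alpha^{-2}$ in every other case. For three players it can be infinite.

## 1. Introduction

Let $N\ge2$ players act on the state $y=Su$ defined by $-\Delta y=\sum_\nu u^\nu$ in $\Omega$ and $y=0$ on $\partial\Omega$. We study the Nash equilibrium problem (NEP) in which player $\nu$ solves

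$$\min_{u^\nu\in U^\nu_{\rm ad}}\ f_\nu(u):=\frac12\|Su-y_d^\nu\|^2_{L^2(\Omega_\nu)}+\frac\alpha2\|u^\nu\|^2_{L^2(\Omega)}.\tag{1.1}$$

If all observation domains $\Omega_\nu$ agree, the NEP is equivalent to one convex control problem [6, Proposition 3.10], see also [13]. Otherwise Karl and Pörner [8] call it *non-reducible*. They prove uniqueness of the equilibrium and local superlinear convergence of a Newton method for sufficiently large $\alpha$. They also compute games in which four players observe the quadrants of a square, with $\alpha$ as small as $10^{-5}$.

In such a game no point is tracked by two players, so there is no evident conflict of interest. One might expect the equilibrium to be almost as good as cooperation, especially when control is cheap. We ask whether this is true. Let $J:=\sum_\nu f_\nu$ be the total cost. The *price of anarchy* is the worst ratio $J(\bar u)/\min J$ over all desired states and all equilibria $\bar u$. We denote it by $\mathrm{PoA}_{\rm free}(\alpha)$ for unconstrained controls and by $\mathrm{PoA}_{\rm box}(\alpha)$ under the constraints $|u^\nu|\le b$. There are three main results.

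1. Let $\delta(x)$ be the distance from $x$ to the second nearest observation domain. Under a density condition on the domains, Theorem 3.3 gives
$$\mathrm{PoA}_{\rm free}(\alpha)\asymp\sup_{\|\Delta\varphi\|_{L^2}\le1}\int_\Omega\frac{\varphi^2}{\alpha+\delta^4}\,dx .$$

2. For partitions of finite perimeter, Theorem 4.2 gives
$$\lim_{\alpha\to0}\alpha^{3/4}\,\mathrm{PoA}_{\rm free}(\alpha)=\frac{N+3}{8\sqrt2}\,\Lambda,$$
where $\Lambda$ is a trace constant of the interfaces. For fixed desired states that jump across an interface, the cooperative cost tends to zero while the equilibrium cost grows like $\alpha^{-1/2}$.

3. If $N=2$ and $\Omega_1\cup\Omega_2$ is open and connected, then $\mathrm{PoA}_{\rm box}\asymp\alpha^{-1}$ for $\Omega_1=\Omega_2$. Any difference of positive measure between the domains raises the order to $\alpha^{-2}$ (Corollary 5.5). With three players, $\mathrm{PoA}_{\rm box}$ can be infinite although $\mathrm{PoA}_{\rm free}$ is bounded (Theorem 5.6).

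The price of anarchy goes back to Koutsoupias and Papadimitriou [9]. It has been analyzed for scalar linear-quadratic differential games [2] and for linear-quadratic mean field games [4]. Competitive losses in an elliptic harvesting game are studied in [10]. The literature on tracking games with PDEs concentrates on existence, stability and algorithms, see [3, 6, 8, 12]. We know of no earlier estimate of the price of anarchy for (1.1), and of none that relates it to the geometry of the observation domains.

The paper is organized as follows. Section 2 fixes the setting and expresses $\mathrm{PoA}_{\rm free}$ through a gluing problem. Section 3 estimates this problem for general domains, and Section 4 solves it asymptotically for partitions. Control constraints are treated in Section 5. We close with examples, including the four player geometry of [8].

## 2. The Price of Anarchy

### 2.1. Problem Setting

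Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$. The sets $\Omega_\nu\subset\Omega$ are measurable with positive measure and have characteristic functions $\chi_\nu$. Norms and scalar products without index are those of $L^2$ or of products of $L^2$-spaces. We set $\ell:=\alpha^{1/4}$. The letters $c,C$ denote positive constants independent of $\alpha$, and $\asymp$ denotes two-sided bounds for $0<\alpha\le1$.

The operator $K:=(-\Delta)^{-1}$ is an isomorphism from $L^2(\Omega)$ onto $X:=H^2(\Omega)\cap H^1_0(\Omega)$. Hence it is bounded from $L^2(\Omega)$ to $C(\bar\Omega)$ and, by duality, from $L^1(\Omega)$ to $L^2(\Omega)$. Its kernel is the Green function $G>0$. We write $\kappa:=\|K\|_{L^2\to L^2}$.

Let $U^\nu_{\rm ad}:=\{u^\nu\in L^2(\Omega):|u^\nu|\le b\}$ with $b\in(0,\infty]$, and let $P$ be the projection of $\mathbb R$ onto $[-b,b]$. By convexity, $\bar u$ is an equilibrium if and only if

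$$\bar u^\nu=P\Big(-\frac1\alpha K\chi_\nu(S\bar u-y_d^\nu)\Big),\qquad\nu=1,\dots,N.\tag{2.1}$$

**Definition 2.1.** The price of anarchy is the infimum of all $\gamma\ge1$ such that $J(\bar u)\le\gamma J(v)$ for all desired states, all corresponding equilibria $\bar u$ and all admissible $v$. It equals $\infty$ if there is no such $\gamma$. We denote it by $\mathrm{PoA}_{\rm free}(\alpha)$ if $b=\infty$ and by $\mathrm{PoA}_{\rm box}(\alpha)$ if $b<\infty$.

Scaling the controls and the desired states shows that $\mathrm{PoA}_{\rm box}$ does not depend on $b$.

### 2.2. Reduction to a Gluing Problem

Let $H:=\prod_\nu L^2(\Omega_\nu)$. We define $T\colon L^2(\Omega)\to H$ and $L\colon L^2(\Omega)^N\to H$ by

$$(Ts)^\nu:=(Ks)|_{\Omega_\nu},\qquad(Lu)^\nu:=(Ku^\nu)|_{\Omega_\nu}.$$

With $Q_\alpha:=\alpha(\alpha+TT^*)^{-1}$, the normal equations give, for $z\in H$,

$$V_\alpha(z):=\min_{\zeta\in X}\Big(\sum_\nu\|\zeta-z^\nu\|^2_{L^2(\Omega_\nu)}+\alpha\|\Delta\zeta\|^2\Big)=(Q_\alpha z,z).\tag{2.2}$$

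This is the cost of gluing the functions $z^\nu$ approximately into one state. We regard

$$\mathcal B:=\Big\{\varphi\in X^N:\sum_\nu\|\Delta\varphi^\nu\|^2\le1\Big\}$$

as a subset of $H$ by restriction. It is then the image of the unit ball under $L$.

**Lemma 2.2.** *Let $b=\infty$. For every $\alpha>0$ and $z=(y_d^\nu)_\nu$, the unique equilibrium is $\bar u=\alpha^{-1}L^*Q_\alpha z$. The quadratic form $W_\alpha:=V_\alpha+(N-1)\,\alpha\,\partial_\alpha V_\alpha$ satisfies $V_\alpha\le W_\alpha\le NV_\alpha$ and*

$$0\le\mathrm{PoA}_{\rm free}(\alpha)-\frac1\alpha\sup_{\varphi\in\mathcal B}W_\alpha(\varphi)\le N.\tag{2.3}$$

*Proof.* Put $s:=\sum_\nu\bar u^\nu$ and $r:=Ts-z$. Then (2.1) reads $\bar u=-\alpha^{-1}L^*r$. As is customary for aggregative games, we sum over the players. This gives $s=-\alpha^{-1}T^*r$ and hence $r=-Q_\alpha z$. Conversely, this $r$ defines a solution of (2.1).

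For a prescribed sum of controls, equal shares minimize the total control cost. Thus

$$2J(\bar u)=\|Q_\alpha z\|^2+\alpha^{-1}\|L^*Q_\alpha z\|^2,\qquad2\min J=(Q_{\alpha/N}z,z).$$

Since $Q_{\alpha/N}^{-1}=NQ_\alpha^{-1}-(N-1)$ and $\alpha\partial_\alpha Q_\alpha=Q_\alpha-Q_\alpha^2$, the operator

$$M:=Q_\alpha^2Q_{\alpha/N}^{-1}=Q_\alpha+(N-1)(Q_\alpha-Q_\alpha^2)$$

represents $W_\alpha$. It satisfies $Q_\alpha\le M\le NQ_\alpha\le N$. Substituting $z=Q_{\alpha/N}^{-1/2}x$ yields

$$\mathrm{PoA}_{\rm free}(\alpha)=\sup_{\|x\|=1}\big(\|M^{1/2}x\|^2+\alpha^{-1}\|L^*M^{1/2}x\|^2\big).$$

The first term lies in $[0,N]$. Moreover, $\|L^*M^{1/2}\|^2=\|M^{1/2}L\|^2=\sup_{\mathcal B}W_\alpha$. ∎

**Corollary 2.3.** *We have $\mathrm{PoA}_{\rm free}(\alpha)\le N(1+\kappa^2/\alpha)$ and $\mathrm{PoA}_{\rm free}\le\mathrm{PoA}_{\rm box}$. If $|\Omega_1\cap\Omega_2|>0$, then $\mathrm{PoA}_{\rm free}(\alpha)\asymp\alpha^{-1}$.*

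*Proof.* Choosing $\zeta=0$ in (2.2) gives the first bound. The unconstrained equilibrium and the unconstrained minimizer of $J$ belong to $X^N\subset L^\infty(\Omega)^N$ and depend linearly on $z$. Both become admissible when $z$ is scaled down, which gives the second bound. Finally, $V_\alpha(\varphi)\ge\frac12\|\varphi^1-\varphi^2\|^2_{L^2(\Omega_1\cap\Omega_2)}$. ∎

## 3. Dependence on the Observation Domains

In this section we determine $\mathrm{PoA}_{\rm free}$ up to constant factors. Let

$$d_\nu:=\operatorname{dist}(\cdot,\Omega_\nu),\qquad\delta:=\min_{\nu\ne\mu}\max(d_\nu,d_\mu),\qquad R(\alpha):=\sup_{\varphi\in X,\ \|\Delta\varphi\|\le1}\int_\Omega\frac{\varphi^2}{\alpha+\delta^4}\,dx.$$

The lower bound needs the following condition, which holds for instance for Lipschitz subdomains.

**Assumption 3.1.** There is $c_0>0$ such that $|\Omega_\nu\cap B_t(x)|\ge c_0t^n$ for all $\nu$, all $x\in\Omega_\nu$ and all $t\in(0,1]$.

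### 3.1. A Rellich Inequality

We use the maximal function approach to Hardy inequalities, see Hajłasz [5].

**Lemma 3.2.** *Let Assumption 3.1 hold. There is $C=C(\Omega,c_0)$ such that all $g\in X$ and $\ell\in(0,1]$ satisfy*

$$\big\|(\ell+d_\nu)^{-2}g\big\|\le C\big(\ell^{-2}\|g\|_{L^2(\Omega_\nu)}+\|\Delta g\|\big).$$

*Proof.* By extension and density, it suffices to treat $g\in C_c^\infty(\mathbb R^n)$ with $\|D^2g\|_{L^2(\mathbb R^n)}$ in place of $\|\Delta g\|$. Fix $x\in\Omega$ and put $t:=\ell+d_\nu(x)$ and $B:=B_{2t}(x)$. This ball contains a ball of radius $t\le1+\operatorname{diam}\Omega$ centered in $\Omega_\nu$. Hence $|\Omega_\nu\cap B|\ge c|B|$.

Let $p$ be the affine Taylor polynomial of $g$ at $x$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. Averaging the estimate $|(g-p)(x+h)|\le|h|^2\int_0^1|D^2g(x+\theta h)|\,d\theta$ gives

$$\frac1{|B|}\int_B|g-p|\le4t^2\,\mathcal M(|D^2g|)(x).$$

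For $\varepsilon<\frac12$, the set $B\cap\{|p|<\varepsilon|p(x)|\}$ is empty if $4t|\nabla p|\le|p(x)|$. Otherwise it lies in a slab of width $8\varepsilon t$. For small $\varepsilon=\varepsilon(\Omega,c_0)$ it therefore covers at most half of $\Omega_\nu\cap B$. It follows that

$$|g(x)|=|p(x)|\le\frac C{|B|}\int_{\Omega_\nu\cap B}|p|\le C\big(\mathcal M(\chi_\nu g)(x)+t^2\mathcal M(|D^2g|)(x)\big).$$

We divide by $t^2\ge\ell^2$ and use the boundedness of $\mathcal M$ on $L^2(\mathbb R^n)$. ∎

### 3.2. The Two-Sided Estimate

**Theorem 3.3.** *Let $0<\alpha\le1$.*

a) *For arbitrary observation domains, $\mathrm{PoA}_{\rm free}(\alpha)\le C(\Omega,N)\,R(\alpha)$.*

b) *Under Assumption 3.1, $\mathrm{PoA}_{\rm free}(\alpha)\ge c(\Omega,N,c_0)\,R(\alpha)$.*

*Proof.* The weight $\varrho:=\ell+\delta$ is 1-Lipschitz and satisfies $\alpha+\delta^4\le\varrho^4\le8(\alpha+\delta^4)$.

a) The Whitney construction for slowly varying metrics [7, Section 1.4] provides a smooth, nonnegative partition of unity $(\psi_i)$ on $\mathbb R^n$ with bounded overlap such that

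$$\operatorname{supp}\psi_i\subset B_{\varrho(x_i)/4}(x_i),\qquad|D^j\psi_i|\le C\varrho^{-j}\quad(j=1,2).$$

Its constants depend only on $n$. Let $\nu(i)$ be a player whose domain is nearest to $x_i$. For $\varphi\in\mathcal B$ we set $\zeta:=\sum_i\psi_i\varphi^{\nu(i)}\in X$.

Suppose that $x\in\Omega_\nu\cap\operatorname{supp}\psi_i$ and $\nu\ne\nu(i)$. Then $\delta(x_i)\le d_\nu(x_i)\le\varrho(x_i)/4$, so $\varrho(x_i)\le\frac43\ell$ and $\varrho(x)\le2\ell$. Hence $\zeta=\varphi^\nu$ on $\Omega_\nu\cap\{\varrho>2\ell\}$. On the rest of $\Omega_\nu$ we have $1\le16\alpha\varrho^{-4}$. Inserting $\zeta$ into (2.2) and using the product rule, we obtain

$$V_\alpha(\varphi)\le C\alpha\sum_\nu\big(\|\Delta\varphi^\nu\|^2+\|\varrho^{-1}\nabla\varphi^\nu\|^2+\|\varrho^{-2}\varphi^\nu\|^2\big).$$

Testing $-\Delta\varphi^\nu$ with $\varrho^{-2}\varphi^\nu$ gives

$$\|\varrho^{-1}\nabla\varphi^\nu\|^2\le\|\varrho^{-2}\varphi^\nu\|\big(\|\Delta\varphi^\nu\|+2\|\varrho^{-1}\nabla\varphi^\nu\|\big).$$

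By Young's inequality, the gradient term is bounded by the other two. Thus $V_\alpha(\varphi)\le C\alpha(1+R(\alpha))$. Since $R(\alpha)\ge\kappa^2/(1+(\operatorname{diam}\Omega)^4)$, the claim follows from Lemma 2.2.

b) Let $g\in X$ with $\|\Delta g\|\le1$, and let $\nu\ne\mu$. Define $\varphi\in\mathcal B$ by $\varphi^\nu:=g$, with all other components zero. Let $\zeta$ attain $V_\alpha(\varphi)$. We apply Lemma 3.2 to $g-\zeta$ with the set $\Omega_\nu$, and to $\zeta$ with the set $\Omega_\mu$. Together with Lemma 2.2 this gives

$$\big\|(\ell+\max(d_\nu,d_\mu))^{-2}g\big\|^2\le C\big(\alpha^{-1}V_\alpha(\varphi)+1\big)\le C\,\mathrm{PoA}_{\rm free}(\alpha).$$

At each point, $\varrho$ equals $\ell+\max(d_\nu,d_\mu)$ for some pair. Summation over the pairs finishes the proof. ∎

In particular, $\mathrm{PoA}_{\rm free}$ stays bounded if the domains have positive distance from each other. If they touch, the size of the contact zone determines the exponent.

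**Corollary 3.4.** *Let Assumption 3.1 hold, let $0\le a\le n$, and let $\Omega'\subset\Omega$ be compact. Suppose that*

$$ct^a\le|\Omega'\cap\{\delta\le t\}|\le|\Omega\cap\{\delta\le t\}|\le Ct^a\qquad(0<t\le1).$$

*Then $\mathrm{PoA}_{\rm free}(\alpha)\asymp\alpha^{a/4-1}$.*

*Proof.* The embedding $X\hookrightarrow L^\infty(\Omega)$ gives $R(\alpha)\le C\int_\Omega(\alpha+\delta^4)^{-1}dx$. We split the integral into $\{\delta\le\ell\}$ and the sets $\{2^j\ell<\delta\le2^{j+1}\ell\}$, $j\ge0$. Since $a<4$, the sum is at most $C\ell^{a-4}$. For the lower bound, use a fixed test function that is constant and nonzero on $\Omega'$. ∎

## 4. Exact Asymptotics for Partitions

Throughout this section $b=\infty$, and the $\Omega_\nu$ are sets of finite perimeter that partition $\Omega$ up to null sets. We identify $z\in H$ with $\sum_\nu\chi_\nu z^\nu\in L^2(\Omega)$. Then $T=K$ and $Q_\alpha=\mathrm{Id}-(\mathrm{Id}+\alpha K^{-2})^{-1}$.

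The interfaces are $\Gamma_{\nu\mu}:=\Omega\cap\partial^*\Omega_\nu\cap\partial^*\Omega_\mu$, where $\partial^*$ denotes the reduced boundary. By [1, Theorem 4.17], $\mathcal H^{n-1}$-almost every point of $\Omega$ either has density one for some $\Omega_\nu$ or lies on exactly one interface. For continuous $z^\nu$, the jumps of $z$ in $\Omega$ are therefore the values $z^\nu-z^\mu$ on $\Gamma_{\nu\mu}$.

### 4.1. The Cost of a Jump

For $g\in BV(\mathbb R^n)\cap L^\infty(\mathbb R^n)$, let $\Sigma_g$ be the jump set, $\mathbf n$ its normal and $[g]$ the jump. Write $\tau_hg:=g(\cdot+h)$. We need the jump detection formula of Poliakovsky [11] in the form

$$\lim_{t\downarrow0}\frac1t\|\tau_{th}g-g\|^2_{L^2(\mathbb R^n)}=\int_{\Sigma_g}[g]^2\,|h\cdot\mathbf n|\,d\mathcal H^{n-1}.\tag{4.1}$$

A proof is included in the appendix. We also use the elementary bound

$$\|\tau_hg-g\|^2_{L^2(\mathbb R^n)}\le2|h|\,\|g\|_\infty|Dg|(\mathbb R^n).\tag{4.2}$$

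**Lemma 4.1.** *Let $z,g\in BV(\mathbb R^n)\cap L^\infty(\mathbb R^n)$ vanish outside $\Omega$.*

a) *We have $V_\alpha(z)\le C(\Omega)\,\ell\,\|z\|_\infty\big(\|z\|_\infty+|Dz|(\mathbb R^n)\big)$.*

b) *If $g$ has compact support in $\Omega$, then*
$$\lim_{\alpha\to0}\ell^{-1}(Q_\alpha z,g)=\frac1{2\sqrt2}\int_{\Sigma_z\cap\Sigma_g}[z][g]\,d\mathcal H^{n-1}.$$

*Proof.* a) Let $z_\ell$ be obtained from $z$ by setting it to zero within distance $2\ell$ of $\partial\Omega$. Then $\|z-z_\ell\|^2\le C\ell\|z\|_\infty^2$. Together with (4.2), this shows that $\omega:=\sup_{|h|\le\ell}\|\tau_hz_\ell-z_\ell\|^2$ obeys the asserted bound.

Let $\zeta\in C_c^\infty(\Omega)$ be the mollification of $z_\ell$ at scale $\ell$. Then $\|\zeta-z_\ell\|^2\le\omega$. The Laplacian of the mollifier has mean zero, so $\ell^4\|\Delta\zeta\|^2\le C\omega$. It remains to insert $\zeta$ into (2.2).

b) Let $k$ be the radial function with Fourier transform $(1+|\xi|^4)^{-1}$. It is bounded, has integral one, and is smooth away from the origin. All its derivatives decay faster than any power at infinity. With $k_\ell:=\ell^{-n}k(\cdot/\ell)$, the function $w:=k_\ell*g\in H^4(\mathbb R^n)$ solves $w+\alpha\Delta^2w=g$.

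Choose $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ near $\operatorname{supp}g$. On $\{\eta\ne1\}$, the function $w$ and its derivatives are $O(\ell^j)$ for every $j$. Hence $(\mathrm{Id}+\alpha K^{-2})(\eta w)=g+o(\ell)$, and therefore $Q_\alpha g=g-w+o(\ell)$ in $L^2(\Omega)$. As $k$ is even,

$$(Q_\alpha z,g)=\frac12\int_{\mathbb R^n}k(h)\,(\tau_{\ell h}z-z,\ \tau_{\ell h}g-g)_{L^2(\mathbb R^n)}\,dh+o(\ell).$$

We divide by $\ell$ and apply the polarized form of (4.1). Dominated convergence is justified by (4.2). To compute the constant, use $|s|=\frac1\pi\int_{\mathbb R}(1-\cos s\xi)\,\xi^{-2}d\xi$. For every unit vector $\mathbf n$ this gives

$$\int_{\mathbb R^n}k(h)|h\cdot\mathbf n|\,dh=\frac1\pi\int_{\mathbb R}\frac{\xi^2}{1+\xi^4}\,d\xi=\frac1{\sqrt2}.\qquad∎$$

### 4.2. Convergence Result

We define

$$E(\varphi):=\sum_{\nu<\mu}\int_{\Gamma_{\nu\mu}}(\varphi^\nu-\varphi^\mu)^2\,d\mathcal H^{n-1},\qquad\Lambda:=\sup_{\varphi\in\mathcal B}E(\varphi).$$

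Since $\Omega$ is connected, some interface has positive measure. Thus $0<\Lambda<\infty$.

**Theorem 4.2.**

a) *We have*
$$\lim_{\alpha\to0}\alpha^{3/4}\,\mathrm{PoA}_{\rm free}(\alpha)=\frac{N+3}{8\sqrt2}\,\Lambda.$$

b) *Let the $y_d^\nu$ be fixed Lipschitz functions on $\bar\Omega$, and define*
$$q^\nu(x):=\sum_{\mu\ne\nu}\int_{\Gamma_{\nu\mu}}G(x,\xi)\,(y_d^\nu-y_d^\mu)(\xi)\,d\mathcal H^{n-1}(\xi).$$
*As $\alpha\to0$, we have $\min J=O(\alpha^{1/4})$, whereas the equilibrium satisfies*
$$\alpha^{3/4}\bar u^\nu\to\frac{q^\nu}{2\sqrt2}\quad\text{in }L^2(\Omega),\qquad\alpha^{1/2}f_\nu(\bar u)\to\frac1{16}\|q^\nu\|^2.$$

*Proof.* Equip $Y:=H_0^1(\Omega)\cap C(\bar\Omega)$ with the norm $\|\nabla\cdot\|+\|\cdot\|_\infty$. The embedding $X\hookrightarrow Y$ is compact. Truncation and mollification show that $C_c^\infty(\Omega)$ is dense in $Y$. Since the perimeters are finite, Lemma 4.1 a) gives

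$$\ell^{-1}V_\alpha(\varphi)\le C\|\varphi\|^2_{Y^N},\tag{4.3}$$

first for smooth $\varphi$ and then by density.

a) Let $\varphi\in C_c^\infty(\Omega)^N$. By Lemma 4.1 b), $\ell^{-1}V_\alpha(\varphi)\to E(\varphi)/(2\sqrt2)$. As a minimum of affine functions, $V_\alpha(\varphi)$ is concave in $\alpha$. So for $t>1$,

$$\frac{V_{t\alpha}(\varphi)-V_\alpha(\varphi)}{t-1}\le\alpha\,\partial_\alpha V_\alpha(\varphi)\le\frac{V_\alpha(\varphi)-V_{\alpha/t}(\varphi)}{1-1/t}.$$

We divide by $\ell$, let $\alpha\to0$ and then let $t\downarrow1$. This shows $\ell^{-1}\alpha\partial_\alpha V_\alpha(\varphi)\to E(\varphi)/(8\sqrt2)$, and hence

$$\ell^{-1}W_\alpha(\varphi)\to\frac{N+3}{8\sqrt2}\,E(\varphi).$$

By (4.3) and $0\le W_\alpha\le NV_\alpha$, these quadratic forms are uniformly bounded on $Y^N$. Their convergence on a dense subspace implies uniform convergence on the relatively compact set $\mathcal B$. Now (2.3) proves the claim.

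b) Let $z:=\sum_\nu\chi_\nu y_d^\nu$. Both $2\min J$ and $\|S\bar u-z\|^2=\|Q_\alpha z\|^2$ are at most $V_\alpha(z)$, which is $O(\ell)$ by Lemma 4.1 a). Consider the functionals

$$I_\alpha(\varphi):=\ell^{-1}(Q_\alpha z,\chi_\nu\varphi).$$

They are uniformly bounded on $Y$ by (4.3) and the Cauchy–Schwarz inequality for $Q_\alpha$. For $\varphi\in C_c^\infty(\Omega)$, Lemma 4.1 b) gives

$$I_\alpha(\varphi)\to\frac1{2\sqrt2}\sum_{\mu\ne\nu}\int_{\Gamma_{\nu\mu}}(y_d^\nu-y_d^\mu)\,\varphi\,d\mathcal H^{n-1}.$$

As before, the convergence is uniform on $\{Kg:\|g\|\le1\}$. By Lemma 2.2, $I_\alpha(Kg)=(\alpha^{3/4}\bar u^\nu,g)$, so the scaled controls converge in norm. The limit of $\alpha^{1/2}f_\nu(\bar u)$ follows because the tracking term tends to zero. ∎

**Remark 1.** The potentials $q^\nu$ add up to zero. To leading order, the players therefore spend their whole effort on cancelling each other. The tracking error near an interface is confined to a layer of width $\ell$, but the controls that respond to it spread over all of $\Omega$.

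## 5. Control Constraints

From now on $b<\infty$. The controls can no longer blow up, but the price of anarchy does not improve.

### 5.1. General Bounds

**Theorem 5.1.** *Let $0<\alpha\le1$.*

a) *For every choice of observation domains, $\mathrm{PoA}_{\rm box}(\alpha)\ge c/\alpha$.*

b) *If all $\Omega_\nu$ coincide, then $\mathrm{PoA}_{\rm box}(\alpha)\le2N+(2N+2)\kappa^2/\alpha$.*

c) *If $N=2$, then $\mathrm{PoA}_{\rm box}(\alpha)\le(1+\kappa^2/\alpha)(1+4\kappa^2/\alpha)$.*

*Proof.* a) By Corollary 2.3 we may assume $|\Omega_1\cap\Omega_2|=0$. Choose an open set $\Omega'\Subset\Omega$ that meets both sets in positive measure. Approximating $\chi_1-\chi_2$ in $L^2(\Omega')$, we find $g\in C_c^\infty(\Omega')$ with $K\chi_1g>0>K\chi_2g$ on $\Omega'$. After scaling, $|\Delta g|\le b$.

Set $\bar u^\nu:=P(\alpha^{-1}K\chi_\nu g)$ and $y_d^\nu:=S\bar u+g$. Then (2.1) holds and $2J(\bar u)\ge\|g\|^2_{L^2(\Omega_1)}>0$. Define

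$$v^1=v^2:=\tfrac12(\bar u^1+\bar u^2-\Delta g),\qquad v^\nu:=\bar u^\nu\quad(\nu>2).$$

This control is admissible because $\bar u^1$ and $\bar u^2$ have opposite signs on $\Omega'$. It attains all desired states, so $2J(v)\le N\alpha b^2|\Omega|$.

b) We use the potential structure of the reducible game [6]. Let $\Omega_0$ be the common domain. Write $y_d^\nu=\bar z+e^\nu$ on $\Omega_0$ with $\sum_\nu e^\nu=0$, and put $g:=\alpha^{-1}L^*e$. Then (2.1) says that $\bar u$ minimizes

$$\Pi(u):=\|Su-\bar z\|^2_{L^2(\Omega_0)}+\alpha\|u-g\|^2$$

among all admissible controls. Moreover, $2J(u)=N\|Su-\bar z\|^2_{L^2(\Omega_0)}+\|e\|^2+\alpha\|u\|^2$. For admissible $v$ we get

$$2J(\bar u)\le N\Pi(\bar u)+\|e\|^2+2\alpha\|g\|^2\le4NJ(v)+(2N+2)\alpha\|g\|^2,$$

where the second step uses $\Pi(\bar u)\le\Pi(v)$. Finally, $\alpha\|g\|^2\le\kappa^2\|e\|^2/\alpha\le2J(v)\kappa^2/\alpha$.

c) Let $z:=(y_d^1,y_d^2)$, $s:=\bar u^1+\bar u^2$, $r:=Ts-z$ and $w:=-\alpha^{-1}L^*r$. Then $\bar u^\nu=P(w^\nu)$. Since $P$ is odd and nondecreasing,

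$$(r,Ts)=-\alpha\big(w^1-(-w^2),\ P(w^1)-P(-w^2)\big)\le0.$$

Hence $\|r\|^2\le-(r,z)$, and so $\|r\|\le\|z\|$. As $|\bar u^\nu|\le|w^\nu|$, we obtain $2J(\bar u)\le(1+\kappa^2/\alpha)\|z\|^2$. On the other hand, $\|T\|^2\le2\kappa^2$. Every $v$ therefore satisfies

$$2J(v)\ge(Q_{\alpha/2}z,z)\ge(1+4\kappa^2/\alpha)^{-1}\|z\|^2.\qquad∎$$

### 5.2. The Non-Reducible Two Player Game

We now show that the order $\alpha^{-2}$ is attained. The aim is an equilibrium in which two players use the controls $b$ and $-b$ on a ball and cancel each other everywhere. Since the observation domains are merely measurable, we construct it by duality.

For a ball $B$, we equip $H_0^2(B)$ with the norm $\|\Delta\cdot\|$ and denote its dual by $H^{-2}(B)$.

**Lemma 5.2.** *Let $B=B_{t_*}$ be a ball, and let $m$ be measurable with $1\le m\le2$ on $B$. For every harmonic $h\in L^2(B)$ and every concentric ball $B_t$ with $t<t_*$,*

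$$\|h\|_{L^2(B_t)}\le C(t_*-t)^{-2}\|mh\|_{H^{-2}(B)}.$$

*Proof.* Put $a(t):=\|h\|_{L^2(B_t)}$ and $\varepsilon:=\|mh\|_{H^{-2}(B)}$. For $t<t'\le t_*$, take a standard cutoff $\eta\ge0$ that equals one on $B_t$ and is supported in $B_{(t+t')/2}$. Caccioppoli's inequality gives $\|\Delta(\eta h)\|\le C(t'-t)^{-2}a(t')$. Therefore

$$a(t)^2\le\int_Bmh\,\eta h\,dx\le C\varepsilon(t'-t)^{-2}a(t').$$

By Young's inequality, $a(t)\le\frac18a(t')+C\varepsilon(t'-t)^{-2}$. We iterate this along the radii $t_*-2^{-j}(t_*-t)$. The claim follows since $a$ is bounded and $\sum_j8^{-j}4^j<\infty$. ∎

**Lemma 5.3.** *Let $B\Subset\Omega$ be a ball that is covered by $\Omega_1\cup\Omega_2$ up to a null set. Suppose that $\chi_1-\chi_2$ is not a.e. constant on $B$. Then there is $g\in H_0^2(B)$, extended by zero, such that*

$$K\chi_1g>0>K\chi_2g\quad\text{on }\bar B,\qquad K\chi_1g+K\chi_2g=0\quad\text{on }\Omega\setminus\bar B.$$

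*Proof.* Set $m:=\chi_1+\chi_2$ and $\omega:=\chi_1-\chi_2$. Let

$$\mathcal N:=\{mh:h\in L^2(B)\text{ harmonic}\}\subset H^{-2}(B),$$

and let $\mathcal N^\perp\subset H_0^2(B)$ be its annihilator. For $x\in\Omega\setminus\bar B$, the function $G(x,\cdot)$ is harmonic near $\bar B$. Hence every $g\in\mathcal N^\perp$ has the second property.

Assume that no $g\in\mathcal N^\perp$ has the first. Then the subspace $\{(K\chi_1g,-K\chi_2g):g\in\mathcal N^\perp\}$ of $C(\bar B)^2$ misses the open cone of strictly positive pairs. By the Hahn–Banach theorem, it is annihilated by a pair $(\lambda_1,\lambda_2)\ne0$ of nonnegative measures on $\bar B$. Their potentials

$$v_i:=\int G(x,\cdot)\,d\lambda_i(x)$$

are nonnegative and belong to $L^2(\Omega)\cap W^{1,1}_{\rm loc}(\Omega)$. Moreover, $v_1+v_2\ge c>0$ on $B$.

By Fubini's theorem, $F:=\chi_1v_1-\chi_2v_2$ annihilates $\mathcal N^\perp$. Thus $F$ is the limit in $H^{-2}(B)$ of a sequence $mh_j\in\mathcal N$. By Lemma 5.2, the $h_j$ converge in $L^2_{\rm loc}(B)$ to a harmonic function $h$, and $F=mh$. On $B$ we have $\chi_1/m=(1+\omega)/2$ and $\chi_2/m=(1-\omega)/2$. Solving $F=mh$ for $\omega$ gives

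$$\omega=\frac{2h-v_1+v_2}{v_1+v_2}\quad\text{a.e. in }B.$$

The right-hand side is a Lipschitz function of $(v_1,v_2,h)$ as long as $v_i\ge0$, $v_1+v_2\ge c$ and $h$ stays bounded. Hence $\omega\in W^{1,1}_{\rm loc}(B)$. Since $\omega$ takes only the values $-1$, $0$ and $1$, it is constant. This contradicts the hypothesis. ∎

**Theorem 5.4.** *Suppose that there is a ball $B$ as in Lemma 5.3 with $|B\cap\Omega_\nu|=0$ for all $\nu>2$. Then $\mathrm{PoA}_{\rm box}(\alpha)\ge c\,\alpha^{-2}$ for $0<\alpha\le1$.*

*Proof.* Scale the function $g$ of Lemma 5.3 so that $K\chi_1g\ge b$ and $K\chi_2g\le-b$ on $\bar B$. For all $\nu$ we define

$$y_d^\nu:=\alpha g,\qquad\bar u^\nu:=P(K\chi_\nu g).$$

Then $\bar u^\nu=0$ for $\nu>2$. On $\bar B$ we have $\bar u^1=b=-\bar u^2$. Outside $\bar B$ we have $\bar u^1=-\bar u^2$ because $P$ is odd. Hence $S\bar u=0$, and (2.1) holds. The cost of this equilibrium is at least $\alpha b^2|B|$.

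For comparison, let $v^1:=P(-\alpha\Delta g)$ and $v^\nu:=0$ for $\nu>1$. Since $|P(t)-t|\le t^2/b$,

$$\|Sv-\alpha g\|\le C\|v^1+\alpha\Delta g\|_{L^1(\Omega)}\le C\alpha^2.$$

Thus $2J(v)\le C\alpha^4+\alpha^3\|\Delta g\|^2\le C\alpha^3$. ∎

**Corollary 5.5.** *Let $N=2$, and let $\Omega_1\cup\Omega_2$ agree with a connected open set $Z\subset\Omega$ up to a null set. Then*

$$\mathrm{PoA}_{\rm box}(\alpha)\asymp\begin{cases}\alpha^{-1}&\text{if }\chi_1=\chi_2\text{ a.e.},\\ \alpha^{-2}&\text{otherwise.}\end{cases}$$

*Proof.* The first case is Theorem 5.1 a) and b). In the second case, $\chi_1-\chi_2$ is not a.e. constant on $Z$, because both sets have positive measure. By connectedness, it is not a.e. constant on some ball $B\Subset Z$. Now apply Theorem 5.4 and Theorem 5.1 c). ∎

**Remark 2.** In Theorem 5.4 all players have the same desired state. In a reducible game, a common desired state gives $2J(\bar u)\le N\Pi(\bar u)\le N\Pi(v)\le2NJ(v)$, so the ratio is at most $N$. The loss of order $\alpha^{-2}$ is thus caused by non-reducibility. For general $\Omega_1\cup\Omega_2$, Theorem 5.1 places the two player price between the orders $\alpha^{-1}$ and $\alpha^{-2}$. We leave the exact order open when no ball as in Lemma 5.3 exists.

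### 5.3. Three Players

The proof of Theorem 5.1 c) uses that $P(w^1)+P(w^2)$ and $w^1+w^2$ never have opposite signs. With three players this fails, since two of them can outweigh the third.

Let $\Omega$ be the unit ball in $\mathbb R^n$, $n\in\{2,3\}$. Let $a_1,a_2,a_3$ be unit vectors with $a_1+a_2+a_3=0$, and set

$$\Omega_\nu:=B_{1/8}(a_\nu/2)\cup B_{1/8}(-a_\nu/2),\qquad\nu=1,2,3.\tag{5.1}$$

**Theorem 5.6.** *For the domains (5.1), $\mathrm{PoA}_{\rm free}$ is bounded on $(0,1]$. In contrast, $\mathrm{PoA}_{\rm box}(\alpha)=\infty$ for all sufficiently small $\alpha$. More precisely, the game with $y_d^1=y_d^2=y_d^3=0$ then has an equilibrium with $J(\bar u)\ge c$, although $J(0)=0$.*

*Proof.* The domains have positive distance from each other, so the first claim follows from Theorem 3.3 a).

Let $\sigma_\nu(x):=\operatorname{sign}(x\cdot a_\nu)$ and $\sigma:=-(\sigma_1+\sigma_2+\sigma_3)$. The hyperplanes $a_\nu^\perp$ cut $\Omega$ into six sectors. On each of them, $\sigma$ is constant and equal to $\pm1$. Since $a_\nu\cdot a_\mu=-\frac12$ for $\nu\ne\mu$, the two balls of $\Omega_\nu$ lie compactly in sectors on which $\sigma=\sigma_\nu$.

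The reflection $\Theta_\nu$ in $a_\nu^\perp$ maps $\{a_1,a_2,a_3\}$ onto $\{-a_1,-a_2,-a_3\}$. It therefore permutes the observation domains, preserves $\Omega_\nu$, and satisfies $\sigma\circ\Theta_\nu=-\sigma$. We call $y$ *odd* if $y\circ\Theta_\nu=-y$ for all $\nu$.

The function $y_0:=bK\sigma$ is odd, so it vanishes on the boundary of each sector. By the maximum principle, $\sigma y_0>0$ inside the sectors. Hence there is $\varepsilon>0$ with $\sigma_\nu y_0\ge2\varepsilon$ on $\Omega_\nu$ for all $\nu$. We define

$$\mathcal C:=\{y\in C(\bar\Omega):y\text{ odd},\ \|y-y_0\|_\infty\le\varepsilon\},\qquad u^\nu(y):=P(-\alpha^{-1}K\chi_\nu y).$$

The map $\Phi(y):=Su(y)$ is continuous and compact on $C(\bar\Omega)$. It preserves oddness, because $P(-t)=-P(t)$ and the reflections permute the players.

Let $y\in\mathcal C$. The function $\chi_\nu(y-\varepsilon\sigma_\nu)$ changes sign under $\Theta_\nu$ and is nonnegative where $\sigma_\nu=1$. The maximum principle on this half ball gives

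$$\sigma_\nu K\chi_\nu y\ \ge\ \varepsilon\,\sigma_\nu K(\chi_\nu\sigma_\nu)=:p_\nu>0\quad\text{a.e. in }\Omega.$$

Thus $u^\nu(y)=-b\sigma_\nu$ outside the set $\{p_\nu<\alpha b\}$. This set does not depend on $y$, and its measure tends to zero with $\alpha$. For small $\alpha$ it follows that

$$\|\Phi(y)-y_0\|_\infty\le C\sum_\nu\|u^\nu(y)+b\sigma_\nu\|\le\varepsilon.$$

By Schauder's theorem, $\Phi$ has a fixed point $\bar y\in\mathcal C$. The control $\bar u:=u(\bar y)$ solves (2.1) with vanishing desired states, and $2J(\bar u)\ge\varepsilon^2\sum_\nu|\Omega_\nu|$. ∎

In this equilibrium every player pushes the state towards zero on his own domain and is overruled there by the other two.

## 6. Examples

### 6.1. Example 1 - Two Players on an Interval

Let $\Omega_1$ and $\Omega_2$ be the two halves of $\Omega=(0,1)$. Since $\|G(\frac12,\cdot)\|^2=\frac1{48}$, we have $\Lambda=\frac1{24}$. Theorem 4.2 and Corollary 5.5 give

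$$\mathrm{PoA}_{\rm free}(\alpha)\sim\frac5{192\sqrt2}\,\alpha^{-3/4},\qquad\mathrm{PoA}_{\rm box}(\alpha)\asymp\alpha^{-2}.$$

For $y_d^1=1$, $y_d^2=0$ and $b=\infty$, each player's equilibrium cost is asymptotic to $\alpha^{-1/2}/768$.

### 6.2. Example 2 - Four Players on a Square

Let $\Omega_1,\dots,\Omega_4$ be the quadrants of $(0,1)^2$ in cyclic order, as in [8, Example 1]. We omit the state penalty used there. Then

$$\mathrm{PoA}_{\rm free}(\alpha)\sim\frac{7\Lambda}{8\sqrt2}\,\alpha^{-3/4}\quad\text{with }1\le\pi^4\Lambda\le1.4,\qquad\mathrm{PoA}_{\rm box}(\alpha)\ge c\,\alpha^{-2}.$$

The lower bound for $\Lambda$ follows by taking $\varphi^\nu$ proportional to $(-1)^\nu\sin\pi x_1\sin\pi x_2$. For the upper bound, use $(\varphi^\nu-\varphi^\mu)^2\le2(\varphi^\nu)^2+2(\varphi^\mu)^2$, the Cauchy–Schwarz inequality and symmetry. This gives

$$\Lambda\le2\int_0^1\|G((t,\tfrac12),\cdot)\|^2\,dt=\frac4{\pi^4}\sum_{\substack{i,j\ge1\\ j\text{ odd}}}\frac1{(i^2+j^2)^2}<\frac{1.4}{\pi^4}.$$

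For the desired states $0,1,2,3$ of [8], none of the potentials $q^\nu$ vanishes. Without control bounds, the cost of each of the four players therefore grows like $\alpha^{-1/2}$.

### 6.3. Example 3 - Other Types of Contact

For two domains that meet in the interior of $\Omega$, Corollary 3.4 yields the following orders.

| Observation domains | $n$ | $a$ | Order of $\mathrm{PoA}_{\rm free}$ |
|---|---|---|---|
| overlapping boxes | any | $0$ | $\alpha^{-1}$ |
| inside and outside of a Koch snowflake | $2$ | $2-\log_34$ | $\alpha^{-0.815\ldots}$ |
| boxes sharing only a face | any | $1$ | $\alpha^{-3/4}$ |
| externally tangent discs | $2$ | $3/2$ | $\alpha^{-5/8}$ |
| squares sharing only a vertex | $2$ | $2$ | $\alpha^{-1/2}$ |
| cubes sharing only a vertex | $3$ | $3$ | $\alpha^{-1/4}$ |

The constants in Theorem 3.3 do not depend on the distance between the domains, so the theorem also describes the effect of a buffer zone. Suppose that two players observe the two parts of the unit square that remain after removing a central strip of width $d\le\frac12$. Then $\delta(x)=\frac d2+|x_1-\frac12|$, and uniformly in $d$,

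$$\mathrm{PoA}_{\rm free}(\alpha)\asymp(d+\alpha^{1/4})^{-3}.$$

## Appendix

*Proof of (4.1).* By homogeneity we may assume $|h|=1$. For $\xi\in h^\perp$ let $g_\xi(s):=g(\xi+sh)$. We use the slicing theory of [1, Section 3.11]. For almost every $\xi$, the function $g_\xi$ lies in $BV(\mathbb R)$, and its jumps are those of $g$ on the corresponding line. Moreover, $\int_{h^\perp}|Dg_\xi|(\mathbb R)\,d\xi\le|Dg|(\mathbb R^n)$. Fubini's theorem gives

$$\frac1t\int_{\mathbb R}|g_\xi(s+t)-g_\xi(s)|^2\,ds=\iint\Big(1-\frac{|s-s'|}t\Big)_+dDg_\xi(s)\,dDg_\xi(s').$$

As $t\downarrow0$, the integrand on the right tends to the characteristic function of the diagonal. The integral therefore tends to the sum of the squared jumps of $g_\xi$.

The left-hand side is at most $2\|g\|_\infty|Dg_\xi|(\mathbb R)$, so we may integrate the limit over $\xi$. The area formula for the projection of $\Sigma_g$ onto $h^\perp$ turns the result into the right-hand side of (4.1). ∎
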